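# The cost of computing trimmed R-estimates exactly in regression without intercept

Claude

*Autonomous unpublished manuscript*

**Abstract:** The trimmed R-estimate minimizes a weighted sum of the $h$ smallest absolute residuals, with nondecreasing scores as weights. We consider a fixed number $p$ of regressors and no intercept. For bounded integer regressors and polynomially bounded integer responses, the estimate can be found by solving $O((n-h)^p)$ convex problems separately, in time $n(n-h)^p$ up to logarithmic factors. We prove that no factor $n^{\varepsilon}$, with $\varepsilon$ independent of the bound on the regressors, can be saved unless the strong exponential time hypothesis fails. Here a positive fraction of the data is retained and $n-h$ grows like a power of $n$. The result covers the normal scores, and every nondecreasing score function of at most logarithmic growth that is smooth and not a polynomial on some interval of retained ranks. When a fixed fraction is trimmed, the optimal exponent is therefore $p+1$. Neither of the two main restrictions can be dropped. For the same kind of data, polynomial scores of degree less than $p$ allow the exponent $p$. If one of the parameters is an intercept and a fixed fraction is trimmed, a randomized algorithm minimizes the normal scores objective to any polynomial accuracy with an exponent below $p+1$.

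**Keywords:** Computational complexity; Dual plot; High breakdown estimator; Normal scores; R-estimator; Regression through the origin

## 1. Introduction

Consider the linear model

$$y_i=\mathbf x_i^T\boldsymbol\theta+e_i,\qquad i=1,\dots,n, \tag{1.1}$$

where $\boldsymbol\theta\in\mathbb R^p$ and $p$ is fixed. No coordinate of the design vectors $\mathbf x_i$ is required to be constant, so $p=1$ is simple regression through the origin. Put $r_i(\boldsymbol\theta)=y_i-\mathbf x_i^T\boldsymbol\theta$, and let $|r|_{(1)}\le\dots\le|r|_{(n)}$ be the ordered absolute residuals. The R-estimate of Hössjer (1994) is a minimizer of

$$D(\boldsymbol\theta)=\sum_{i=1}^h a(i)\,|r|_{(i)}(\boldsymbol\theta). \tag{1.2}$$

The trimming constant $h$ controls the breakdown point, and the scores control the efficiency. Throughout, $0\le a(1)\le\dots\le a(h)$. Usually $a(i)=\varphi(i/(n+1))$ for a score function $\varphi$. Standard choices are the sign scores $\varphi(u)=1$, the Wilcoxon scores $\varphi(u)=u$, and the normal scores

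$$\varphi(u)=\Phi^{-1}\big((1+u)/2\big). \tag{1.3}$$

Hössjer (1995) computed the related least trimmed squares (LTS) estimate of Rousseeuw (1984) in $O(n^2\log n)$ time for simple regression, with or without intercept. His method reads a list of subsamples of size $h$ from a dual plot, and obtains each least squares fit by updating an earlier one. In his Section 7 he observed that the same list serves for (1.2). Each subsample then gives a convex problem, but he gave no way of passing from one solution to the next. We ask whether some form of updating, or any other device, can avoid a linear cost for each subsample.

The closest earlier lower bounds concern other trimmed estimators. Erickson, Har-Peled and Mount (2006) proved that least median of squares with $p$ parameters needs $\Omega(n^p)$ time, assuming a conjecture on testing affine degeneracy. Mount et al. (2014) gave related hardness results for LTS. The exponents in these bounds do not exceed the number of parameters. They reflect the number of candidate fits, and say nothing about the cost of each candidate. For rank estimators, Černý et al. (2022) gave a polynomial algorithm in the convex case and an enumeration of $O(n^{2p})$ regions in general. We know of no earlier lower bound with an exponent above $p$ for (1.2) with nondecreasing scores.

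We show that the two costs multiply. For bounded integer regressors there are $O((n-h)^p)$ candidates, and each can be found in nearly linear time. Under the strong exponential time hypothesis (SETH), the exponent in the resulting bound $n(n-h)^p$ is optimal for the normal scores and for other smooth nonpolynomial scores. The precise conditions on $h$ and $\varphi$ are in Section 2.1. In particular, for $p=1$ and a fixed trimmed fraction, the $O(n^2\log n)$ sweep of the absolute dual plot has the optimal exponent.

Section 2 describes data for which $D$ is minimal at every point of a grid. Section 3 encodes a Boolean formula by linear forms, and shows how a high order difference of the scores can test several conditions at once. The lower bound is proved in Section 4, and the matching algorithm is given in Section 5. In Section 6 we show that the bound fails for polynomial scores of low degree, and also for models with an intercept. Section 7 contains some further comments.

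## 2. Assumptions and combs

### 2.1. Assumptions

For the lower bound we take $a(i)=\varphi(i/(n+1))$ and $h=h(n)$, subject to two conditions.

**(H)** The function $h(n)$ is computable in time polynomial in $\log n$, and $h(n+1)-h(n)\in\{0,1\}$. Moreover, $h/n\to\gamma>0$, and $n-h=n^{\kappa+o(1)}$ for a rational $\kappa\in(0,1]$.

**(S)** The function $\varphi:(0,1)\to[0,\infty)$ is nondecreasing, and $\varphi(1-1/n)=O(\log n)$. On some open interval $J\subset(0,\gamma)$, it is infinitely differentiable and not a polynomial.

The choice $h=[n/2]+[(p+1)/2]$ satisfies (H) with $\kappa=1$. The function (1.3) satisfies (S), since it is analytic and unbounded, with $\varphi(1-1/n)=O(\sqrt{\log n})$. Under (H) and (S), $a(h)$ is bounded away from zero and $a(h)=O(\log n)$.

**Definition.** The data are *$X$-bounded* if they are integers with $|x_{ij}|\le X$ and $|y_i|\le n^5$. A vector $\boldsymbol\theta$ is *$b$-accurate* if $D(\boldsymbol\theta)\le(1+n^{-b})\min D$.

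An exact estimate is $b$-accurate for every $b$. Since $D\ge a(h)|r|_{(h)}$, changing each score by at most $n^{-b-2}$ changes $D$ by a factor $1+O(n^{-b-1})$. Hence an exact estimate for such rounded scores is also $b$-accurate. This lets us compare upper and lower bounds when the scores are irrational.

The function $D$ is nonnegative, and it is affine on each region cut out by the hyperplanes $r_i=\pm r_j$, $1\le i\le j\le n$, and the coordinate hyperplanes. It therefore attains its minimum at a vertex. For $X$-bounded data, the vertices have rational coordinates with $O(\log n)$ bits.

Running times refer to a random access machine with words of $O(\log n)$ bits, and outputs are rational vectors with $\log^{O(1)}n$ bits. The notation $\tilde O$ hides factors $\log^{O(1)}n$. Implied constants may depend on all fixed quantities, including $X$ and $b$, and $n$ is always assumed large. We write $\|\cdot\|$ for the maximum norm.

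SETH (Impagliazzo and Paturi, 2001) is the following statement: for every $\delta>0$ there is a $k$ such that satisfiability of $k$-CNF formulas in $v$ variables cannot be decided in $O(2^{(1-\delta)v})$ time. If it is assumed for randomized algorithms, our lower bound holds for them too.

### 2.2. Combs

Fix positive integers $T$ and $N$. A *comb* is a set of points $(\mathbf x,y)$, $y=-T,-T+1,\dots,U$, where $\mathbf x$ is a vector of nonnegative integers and $U\ge T+N\sum_jx_j$. For $p=1$ and $x>0$, its absolute dual plot is a row of equally spaced V-shaped curves. A *locking comb* for coordinate $j$ has $\mathbf x$ equal to the $j$th unit vector and $U=T+N$. Put $\Lambda=\{0,\dots,N\}^p$.

Suppose that the data consist of $q=o(n)$ combs and that $h=(2T+1)q$. Divide the first $h$ ranks into *blocks*. Block 0 consists of the ranks $1,\dots,q$. For $1\le t\le T$, block $t$ consists of the ranks $2qt-q+1,\dots,2qt+q$.

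By (S), $\varphi'$ is positive on a compact subinterval of $J$. Hence there is a constant $c_1>0$ such that at least $c_1n/q$ of the blocks $t\ge1$ are *steep*, meaning that consecutive scores within them differ by at least $c_1/n$.

**Proposition 1.** *Assume (H) and (S), and let the $q$ combs include a locking comb for each coordinate. Denote the objective function by $D_0$. There are a number $M$ and a constant $c_2>0$ such that*

*(i) $D_0=M$ on $\Lambda$;*

*(ii) $D_0\ge M+c_2$ on $\mathbb Z^p\setminus\Lambda$;*

*(iii) $D_0(\boldsymbol\theta)\ge M+c_2\operatorname{dist}(\boldsymbol\theta,\mathbb Z^p)$ for all $\boldsymbol\theta$.*

**Proof.** First extend every comb to all integers $y$, keeping $h$ and the scores. This cannot increase any of the ordered absolute residuals. Let $\psi_1\le\dots\le\psi_q\le\frac12$ be the distances from the $q$ numbers $\mathbf x^T\boldsymbol\theta$ to the nearest integer. Block 0 then holds the absolute residuals $\psi_1,\dots,\psi_q$, and block $t\ge1$ holds

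$$t-\psi_q,\dots,t-\psi_1,\ t+\psi_1,\dots,t+\psi_q .$$

The objective function of the extended data is therefore

$$M+\sum_{j=1}^q\psi_j\Big[a(j)+\sum_{t=1}^T\big(a(2qt+j)-a(2qt+1-j)\big)\Big], \tag{2.1}$$

where $M$ does not depend on $\boldsymbol\theta$. Every bracket is nonnegative, and the steep blocks make the last bracket at least $c_1^2$. The locking combs give $\psi_q\ge\operatorname{dist}(\boldsymbol\theta,\mathbb Z^p)$. This proves (iii).

For $\boldsymbol\theta\in\mathbb Z^p$, exactly $h$ points of the extended data have $|r|\le T$. If $\boldsymbol\theta\in\Lambda$, they all belong to the original data, which gives (i). If $\theta_j<0$ or $\theta_j>N$, one of them is missing from a locking comb for coordinate $j$. Then $|r|_{(h)}\ge T+1$, so $D_0\ge M+a(h)$. This gives (ii). □

### 2.3. An example

Take $p=1$, $h=3$ and the six points $(1,y)$, $y=-1,\dots,4$. For $0\le\theta\le3$,

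$$D_0(\theta)=a(2)+a(3)+\big(a(1)+a(3)-a(2)\big)\operatorname{dist}(\theta,\mathbb Z).$$

With positive scores the estimate thus takes the four values $0,1,2,3$. In general, $p$ locking combs give $n-h=pN$ and $(N+1)^p$ exact estimates. We will move some responses slightly, so that deciding which of these fits is best amounts to a long computation at each of them.

## 3. Formulas, linear forms and scores

### 3.1. Encoding a formula by linear forms

We use systems of the form

$$z+\mathbf w_c^T\boldsymbol\theta\in S_c,\qquad c=1,\dots,m, \tag{3.1}$$

with unknowns $z\in\mathbb Z$ and $\boldsymbol\theta\in\mathbb Z^p$. Detecting an arithmetic progression is the special case $p=1$, $w_c=c-1$. That case was proposed as a source of lower bounds by Dudek et al. (2026), and applied to geometry by Fischer (2026). We are free to choose the coefficients, and can therefore start from SETH. As in Williams (2005), the formula is turned into an instance of exponential size.

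**Proposition 2.** *Fix $p$, $\kappa$, $k$ and $\delta>0$. There are $m\ge2$ vectors $\mathbf w_1=\mathbf 0,\mathbf w_2,\dots,\mathbf w_m$ of nonnegative integers with the following property. For every $k$-CNF formula in $v$ variables one can specify integers $N_0$ and $N$ with*

$$2^{v/(p+1)}\le N_0=O\big(2^{(1+\delta)v/(1+p\kappa)}\big),\qquad N=O(N_0^\kappa), \tag{3.2}$$

*and sets $S_c\subset\{0,\dots,N_0-1\}$, such that (3.1) is solvable if and only if the formula is satisfiable. Every solution has $\boldsymbol\theta\in\{0,\dots,N\}^p$. Computing $N_0$ and $N$, and testing membership in $S_c$, take time polynomial in $v$.*

**Proof.** Write $z_0=z$ and $z_j=\theta_j$. Choose $\delta_0\in(0,1)$ with $(1-\delta_0)^{-2}\le1+\delta$. Take $2pk$ distinct primes, all greater than $p$, whose reciprocals sum to at most $\delta_0$. Let $Q$ be their product, and call an integer *blank* if one of these primes divides it. Put $B=(p+1)2^l$, with $l$ so large that $l\ge(1-\delta_0)\log_2B$. For $t\ge0$, digit $t$ of an integer $u$, possibly negative, means $\lfloor u/B^t\rfloor \bmod B$.

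Given $L$, put $L_0=L$ and $L_1=\dots=L_p=\lceil\kappa L\rceil$. A *slot* is a pair $(j,t)$ with $0\le t<L_j$ and $t$ not blank. The number of slots is at least $(1-\delta_0)(1+p\kappa)L-O(1)$ and at most $(p+1)L$. Take the least $L$ that gives at least $v/l$ slots. Regard each slot as holding $l$ bits, and assign a separate bit to each variable. Then $N_0=B^{L+pQ}$ and $N=B^{L_1}$ satisfy (3.2).

A digit is *admissible* for $(j,t)$ if it is less than $2^l$ when $(j,t)$ is a slot, and zero otherwise. Call $z_j$ *proper* if its digit $t$ is admissible for $(j,t)$ for every $t\ge0$. This implies $0\le z_j<B^{L_j}$. Proper vectors $(z_0,\dots,z_p)$ represent all assignments of the variables.

The forms in (3.1) are

$$z_0,\qquad z_0+B^sz_j\quad(1\le j\le p),\qquad \sum_{j=0}^pB^{js}z_j,\qquad 0\le s<Q.$$

They do not depend on the formula. On a proper vector they are evaluated without carries, and their values lie in $[0,N_0)$. We define $S_c$ by requiring its form to lie in this range and to satisfy those of the following conditions that concern it.

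(a) The number $z_0$ is proper.

(b) For $j\ge1$ and $t\ge0$, choose $s\in[0,Q)$ with $t+s\equiv0 \pmod Q$. Digit $t+s$ of $z_0+B^sz_j$ must be admissible for $(j,t)$. For $t\ge L+pQ$ this already follows from the range condition, so there are only $O(v)$ conditions to test.

Suppose that $z_0$ is proper and that the digits of $z_j$ below $t$ are admissible. Then no carry reaches position $t+s$, and $z_0$ has a zero there. The digit tested in (b) is therefore digit $t$ of $z_j$. By induction on $t$, the conditions so far hold exactly for the proper vectors.

(c) Let a clause have its variables in the slots $(j_i,t_i)$, $i\le k$. Assign a different one of the primes to each pair $(i,\mu)$ with $0<|\mu|\le p$. By the Chinese remainder theorem, there is an $s\in[0,Q)$ such that each $t_i+\mu s$ is divisible by the prime assigned to $(i,\mu)$. In the sum $\sum_jB^{js}z_j$, position $t_i+j_is$ receives from $z_j$ its digit $t_i+(j_i-j)s$. For $j\ne j_i$ this index is blank, so the contribution is zero; this includes the case of a negative index. For a proper vector, digit $t_i+j_is$ of the sum is thus the content of slot $(j_i,t_i)$. All variables of the clause can be read from this one form, and we require that they satisfy the clause.

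There are $O(v^k)$ distinct clauses. The solutions of (3.1) are exactly the proper vectors that represent satisfying assignments. □

### 3.2. Testing several conditions with the scores

Suppose that $w$ members of a group of tied absolute residuals are increased by a small amount $\eta$, and that the highest rank of the group is $i$. Then $D$ increases by $\eta\sum_{j=0}^{w-1}a(i-j)$. This is a nonlinear function of $w$, although only weakly so. We combine a bounded number of such groups so that all effects of low order cancel.

Below, $\boldsymbol\xi\in\{0,1\}^m$, and $\xi_c=1$ will mean that condition $c$ of (3.1) fails.

**Proposition 3.** *Let $m\ge2$, and let $u_0\in J$ satisfy $\varphi^{(m-1)}(u_0)\ne0$. There are an integer $R$ depending only on $m$, a constant $c_0>0$, and functions $f_{\rho c}:\{0,1\}\to\{0,1\}$, $0\le\rho<R$, $1\le c\le m$, with the following property. Put*

$$W_\rho(\boldsymbol\xi)=\sum_{c=1}^mf_{\rho c}(\xi_c),\qquad \Gamma_i(\boldsymbol\xi)=\sum_{\rho=0}^{R-1}\ \sum_{j=0}^{W_\rho(\boldsymbol\xi)-1}a(i+2q\rho-j).$$

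*If $q=O(\log^2n)$, then uniformly over any range $i=u_0n+o(n)$,*

$$\Gamma_i(\boldsymbol\xi)-\Gamma_i(\mathbf 1)=\begin{cases}O\big((q/n)^{m+1}\big),&\boldsymbol\xi\ne\mathbf 0,\\ -(c_0+o(1))\,n^{1-m},&\boldsymbol\xi=\mathbf 0.\end{cases} \tag{3.3}$$

The proof combines two known devices. The first is a masking of bits that reveals only whether all of them are zero, in the manner of Feige, Kilian and Naor (1994). The second is Prouhet's partition of an interval into classes with equal power sums (see Wright, 1959).

**Proof.** Choose $\chi\in\{0,1\}$ with $(-1)^\chi\varphi^{(m-1)}(u_0)>0$. A *label* is a pair $(\boldsymbol\sigma,\boldsymbol\omega)\in\{0,1\}^m\times\{0,1\}^m$ with $\sum_c\sigma_c\equiv\chi \pmod 2$. Number the $\ell=2^{2m-1}$ labels by the residues modulo $\ell$, and put $R=\ell^{m+1}$. Give $\rho$ the label whose number is $s(\rho)$ modulo $\ell$, where $s(\rho)$ is the sum of the digits of $\rho$ in base $\ell$. Using that label, define

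$$f_{\rho c}(\xi)=\sigma_c+\omega_c\xi \bmod 2 .$$

Every polynomial in $\rho$ of degree at most $m$ has the same sum over each of the $\ell$ label classes. Indeed, if $\lambda^\ell=1$ and $\lambda\ne1$, then

$$\sum_{\rho=0}^{R-1}\lambda^{s(\rho)}u^\rho=\prod_{j=0}^m\sum_{d=0}^{\ell-1}\lambda^du^{d\ell^j}$$

has a zero of order at least $m+1$ at $u=1$. Hence $\sum_\rho\lambda^{s(\rho)}\rho^j=0$ for $0\le j\le m$, and the claim follows by Fourier inversion.

Put $A_\rho(w)=\sum_{j=0}^{w-1}a(i+2q\rho-j)$ and $A(w)=\sum_\rho A_\rho(w)$. For each $w\le m$, Taylor's formula shows that $A_\rho(w)$ is within $O((q/n)^{m+1})$ of a polynomial in $\rho$ of degree at most $m$. Its sum over one class is therefore $A(w)/\ell+O((q/n)^{m+1})$. Since $W_\rho(\boldsymbol\xi)$ depends on $\rho$ only through the label,

$$\Gamma_i(\boldsymbol\xi)=\mathrm E\,A(|\mathbf f|)+O\big((q/n)^{m+1}\big). \tag{3.4}$$

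Here $\mathbf f=(\sigma_c+\omega_c\xi_c\bmod2)_{c\le m}$ for a uniformly random label, and $|\mathbf f|$ is its number of ones.

Given $\boldsymbol\omega$, the vector $\mathbf f$ is uniform among the vectors of parity $\chi+\sum_c\omega_c\xi_c$. If $\boldsymbol\xi\ne\mathbf0$, this parity is itself uniform, so $\mathbf f$ is uniform on $\{0,1\}^m$. This proves the first line of (3.3).

If $\boldsymbol\xi=\mathbf 0$, a vector with $w$ ones has probability $2^{-m}(1+(-1)^{\chi+w})$. The expectation in (3.4) then differs from its value at $\mathbf1$ by

$$(-1)^\chi2^{-m}\sum_{w=0}^m(-1)^w\binom mwA(w)=-(-1)^\chi2^{-m}\sum_{\rho=0}^{R-1}\sum_{w=0}^{m-1}(-1)^w\binom{m-1}wa(i+2q\rho-w).$$

The inner sum on the right is a backward difference of order $m-1$, and equals $n^{1-m}(\varphi^{(m-1)}(u_0)+o(1))$. The second line of (3.3) follows, with $c_0=2^{-m}R\,|\varphi^{(m-1)}(u_0)|$. □

## 4. The lower bound for regression without intercept

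**Theorem 1.** *Fix $p\ge1$, and assume (H), (S) and SETH. For every $\varepsilon>0$ there are constants $X$ and $b$ such that no algorithm finds a $b$-accurate vector for all $X$-bounded data in time*

$$O\big(n^{1-\varepsilon}(n-h)^p\big).$$

*In particular, no algorithm computes the exact estimate in this time.*

### 4.1. The reduction

Fix $k$ and a rational $\delta>0$, and take $m$ and the vectors $\mathbf w_c$ from Proposition 2. Since $\varphi$ is not a polynomial on $J$, there is a rational $u_0\in J$ with $\varphi^{(m-1)}(u_0)\ne0$. Take $R$ and $f_{\rho c}$ from Proposition 3, and put

$$X=R\max_c\sum_jw_{cj},\qquad b=m+6.$$

None of these choices depends on the formula.

**Algorithm for deciding a $k$-CNF formula:**

1. Obtain $N_0$, $N$ and the sets $S_c$ from Proposition 2. Put $K=\lceil\log_2N_0\rceil^2$ and $q=m+pK$. Find the least $n\ge N_0^{1+\delta}$ for which $h(n)=(2T+1)q$ with $T$ an integer.
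2. Form $K$ locking combs for each coordinate. For $c=1,\dots,m$, form a *test comb* with design vector $R\mathbf w_c$ and $U=T+XN$. Prolong the first test comb until there are $n$ points in all.
3. Put $t_0=\lfloor u_0n/(2q)\rfloor$ and $\eta=n^{-4}$. Write each response of test comb $c$ as $y=t_0+R\zeta+\rho$, with $\zeta\in\mathbb Z$ and $0\le\rho<R$. Raise this response by $\eta\,f_{\rho c}(1\{\zeta\notin S_c\})$.
4. Compute a $b$-accurate vector, and round it to the nearest $\boldsymbol\theta^*\in\mathbb Z^p$.
5. Answer "satisfiable" if and only if $(z,\boldsymbol\theta^*)$ solves (3.1) for some $0\le z<N_0$.

We first check that the steps can be carried out. By (H), $h(n)$ skips no integer and grows linearly, so Step 1 gives $n\le2N_0^{1+\delta}$. Hence $K$ and $q$ are of order $\log^2n$. Before the prolongation in Step 2 there are at most $h+qXN$ points. This is at most $n$, because $N=O(N_0^\kappa)$ and $n-h=N_0^{(1+\delta)\kappa+o(1)}$. In Step 4, multiplying the responses by $n^4$ makes the data $X$-bounded and merely rescales $\boldsymbol\theta$ and $D$. All steps other than Step 4 take $\tilde O(n)$ time, and none of them evaluates $\varphi$.

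In the rest of this section, $D_0$ and $D$ denote the objective functions before and after Step 3, on the original scale.

### 4.2. Rounding to the grid

The next proposition shows that nothing is gained by leaving $\Lambda$, even by a distance of order $\eta$.

**Proposition 4.** *If $D(\boldsymbol\theta)\le\min D+n^{-2}$, then the nearest integer vector $\boldsymbol\theta^*$ lies in $\Lambda$, and $D(\boldsymbol\theta^*)\le D(\boldsymbol\theta)$.*

**Proof.** Everywhere, $|D-D_0|\le\eta\,h\,a(h)=o(n^{-2})$. Hence $D_0(\boldsymbol\theta)\le M+2n^{-2}$. By Proposition 1(iii), the vector $\boldsymbol\Delta=\boldsymbol\theta-\boldsymbol\theta^*$ has norm $O(n^{-2})$. Since $D_0$ has Lipschitz constant $O(n\log n)$, we get $D_0(\boldsymbol\theta^*)=M+o(1)$. Proposition 1(ii) now gives $\boldsymbol\theta^*\in\Lambda$.

At both $\boldsymbol\theta$ and $\boldsymbol\theta^*$, each residual is within $o(1)$ of the integer value that it had at $\boldsymbol\theta^*$ before Step 3. Each block is therefore occupied by the same points at the two parameter values. A block $t\ge1$ has one point with positive residual and one with negative residual from each comb. As we pass from $\boldsymbol\theta^*$ to $\boldsymbol\theta$, their absolute residuals change by $-\mathbf x^T\boldsymbol\Delta$ and $\mathbf x^T\boldsymbol\Delta$ respectively.

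Rank the points of each block by their absolute residuals at $\boldsymbol\theta^*$, breaking ties in increasing order of the changes. The scores are nondecreasing, so by the rearrangement inequality, keeping this ranking at $\boldsymbol\theta$ gives a lower bound for $D(\boldsymbol\theta)$. Thus $D(\boldsymbol\theta)-D(\boldsymbol\theta^*)$ is at least the sum of the changes, each multiplied by the score of its point. We split this sum into three parts.

In block 0, the points of the locking combs have residual zero at $\boldsymbol\theta^*$, so their changes are nonnegative. The other $m$ points contribute at least $-mXa(h)\|\boldsymbol\Delta\|$.

In a block $t\ge1$, the two points of a test comb have opposite changes. Together they contribute at least

$$-X\|\boldsymbol\Delta\|\,\big(a(2qt+q)-a(2qt-q+1)\big).$$

Summing over test combs and blocks again gives at least $-mXa(h)\|\boldsymbol\Delta\|$.

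In a block $t\ge1$, all points of the locking combs are tied at $\boldsymbol\theta^*$. By the rule for ties, the two points of each such comb make a nonnegative joint contribution. We may assume $\boldsymbol\Delta\ne\mathbf0$. Choose $j$ with $|\Delta_j|=\|\boldsymbol\Delta\|$. The locking combs for coordinate $j$ have $K$ points with change $\|\boldsymbol\Delta\|$, all ranked above their $K$ points with change $-\|\boldsymbol\Delta\|$. The two rank sums differ by at least $K^2$. A steep block therefore contributes at least $c_1K^2\|\boldsymbol\Delta\|/n$.

Altogether,

$$D(\boldsymbol\theta)-D(\boldsymbol\theta^*)\ge\big(c_1^2K^2/q-2mXa(h)\big)\|\boldsymbol\Delta\|\ge0,$$

since $K^2/q$ is of order $\log^2n$ and $a(h)=O(\log n)$. □

### 4.3. The objective function on the grid

For $\boldsymbol\theta\in\Lambda$, let $\nu(\boldsymbol\theta)$ be the number of integers $z$ for which $(z,\boldsymbol\theta)$ solves (3.1).

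**Proposition 5.** *There is a number $\bar M$ such that, uniformly for $\boldsymbol\theta\in\Lambda$,*

$$D(\boldsymbol\theta)=\bar M-\eta\,n^{1-m}\big[(c_0+o(1))\,\nu(\boldsymbol\theta)+o(1)\big]. \tag{4.1}$$

**Proof.** We compare our data with the reference data that Step 3 would produce if every $S_c$ were empty. In the reference data, the amount added to a response of test comb $c$ depends only on $y$ modulo $R$. The fitted value $R\mathbf w_c^T\boldsymbol\theta$ is a multiple of $R$. Hence the $h$ smallest absolute residuals are the same for all $\boldsymbol\theta\in\Lambda$. Let $\bar M$ be the common value of the objective function.

The two data sets differ only at points with $0\le\zeta<N_0$. Before Step 3, such a point has residual

$$t=t_0+Rz+\rho,\qquad z=\zeta-\mathbf w_c^T\boldsymbol\theta,\qquad |z|\le Z:=N_0+XN.$$

Since $qRZ=o(n)$, every $t$ of this form lies in $[1,T]$, and block $t$ has ranks $u_0n+o(n)$. In particular, the two data sets agree at all points with negative residual.

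Consider block $t=t_0+Rz+\rho$, and put $\xi_c(z)=1\{z+\mathbf w_c^T\boldsymbol\theta\notin S_c\}$. The positive residual of test comb $c$ in this block is $t+\eta f_{\rho c}(\xi_c(z))$. A negative residual has absolute value $t$ or $t-\eta$. So exactly $W_\rho(\boldsymbol\xi(z))$ points have absolute residual $t+\eta$, and they take the highest ranks, from $2qt+q$ downwards. The points with absolute residual $t-\eta$ take the lowest ranks, and contribute equally in both data sets. With $i(z)=2q(t_0+Rz)+q$, it follows that

$$D(\boldsymbol\theta)-\bar M=\eta\sum_{|z|\le Z}\big[\Gamma_{i(z)}(\boldsymbol\xi(z))-\Gamma_{i(z)}(\mathbf 1)\big].$$

Exactly $\nu(\boldsymbol\theta)$ terms have $\boldsymbol\xi(z)=\mathbf0$. By (3.3), the remaining brackets sum to $O(n(q/n)^{m+1})=o(n^{1-m})$. This proves (4.1). □

**Proof of Theorem 1.** If the formula is unsatisfiable, Step 5 answers correctly whatever $\boldsymbol\theta^*$ is. Suppose that it is satisfiable, and put $G=c_0\eta n^{1-m}=c_0n^{-m-3}$. Propositions 2 and 5 give $\min D\le\bar M-\frac34G$. Since $\min D=O(n^2\log n)$, a $b$-accurate vector exceeds the minimum by $O(n^{-m-4}\log n)=o(G)$. By Proposition 4, we have $\boldsymbol\theta^*\in\Lambda$ and $D(\boldsymbol\theta^*)\le\bar M-\frac12G$. Then (4.1) forces $\nu(\boldsymbol\theta^*)>0$, so Step 5 is again correct.

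Now suppose that for some $\varepsilon>0$ an algorithm as in the theorem exists for all $X$ and $b$. We may assume $\varepsilon<p\kappa$. The five steps then take time $n^{1+p\kappa-\varepsilon+o(1)}$. By (3.2), this is at most $2^{(\lambda+o(1))v}$, where

$$\lambda=(1+\delta)^2\Big(1-\frac{\varepsilon}{1+p\kappa}\Big).$$

Choose $\delta$ so that $\lambda<1$. Since $\lambda$ does not depend on $k$, this contradicts SETH. □

## 5. A matching algorithm

In this section and the next, $h<n$ is arbitrary. The scores are given as nonnegative, nondecreasing integers with $\log^{O(1)}n$ bits. After rescaling, this includes the rounded scores of Section 2.1.

**Theorem 2.** *For fixed $p$ and $X$, an exact estimate for $X$-bounded data can be computed in $\tilde O(n(n-h)^p)$ time.*

Put $\bar a(i)=a(\min(i,h))$. Then $D=C-a(h)V$, where

$$C(\boldsymbol\theta)=\sum_{i=1}^n\bar a(i)|r|_{(i)},\qquad V(\boldsymbol\theta)=\sum_{i=h+1}^n|r|_{(i)}.$$

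Both functions are convex. We linearize the second one, as is usual for a difference of convex functions (Toland, 1978). By Section 2.1, we can fix a cube $\Omega$ of side $n^{O(1)}$, centred at the origin, that contains an exact estimate.

**Exact algorithm:**

1. For each $\mathbf g\in\mathbb Z^p$ with $\|\mathbf g\|\le X(n-h)$, find a minimizer $\boldsymbol\theta_{\mathbf g}$ of $C(\boldsymbol\theta)-a(h)\mathbf g^T\boldsymbol\theta$ over $\Omega$.
2. Return the $\boldsymbol\theta_{\mathbf g}$ with the least value of $D$.

**Proof of Theorem 2.** Let $\hat{\boldsymbol\theta}\in\Omega$ minimize $D$. One subgradient of $V$ at $\hat{\boldsymbol\theta}$ is $\mathbf g=-\sum\operatorname{sign}(r_i)\mathbf x_i$, summed over the $n-h$ trimmed observations. This vector occurs in Step 1, and

$$D(\boldsymbol\theta_{\mathbf g})\le C(\boldsymbol\theta_{\mathbf g})-a(h)\big[V(\hat{\boldsymbol\theta})+\mathbf g^T(\boldsymbol\theta_{\mathbf g}-\hat{\boldsymbol\theta})\big]\le D(\hat{\boldsymbol\theta}).$$

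So the algorithm is correct.

Each problem in Step 1 is a linear program over the epigraph of $C$ on $\Omega$. This is a polyhedron of fixed dimension, defined by inequalities with $\log^{O(1)}n$ bits each. Given a separation oracle, the ellipsoid method solves such a program exactly. Its running time and number of oracle calls are polynomial in the dimension and in this bit length (Grötschel, Lovász and Schrijver, 1988, Theorem 6.4.9).

The oracle needs the value and a subgradient of $C$, and $p+2$ exact evaluations provide both. Indeed, for a sufficiently small $\tau$ with $\log^{O(1)}n$ bits, the point $\boldsymbol\theta+(\tau,\tau^2,\dots,\tau^p)$ is interior to a region on which $C$ is affine and whose closure contains $\boldsymbol\theta$. Evaluations at this point and at $p$ nearby points give the gradient on that region.

The whole algorithm can thus be run in $\log^{O(1)}n$ rounds. Each round evaluates $C$ or $V$ at $O((n-h)^p)$ points and does $\tilde O(1)$ further work per point. One evaluation takes $\tilde O(n)$ time by sorting. □

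**Remark.** For $p=1$ no restriction on the data is needed. The value $|r|_{(i)}$ is the $(n+i)$th smallest of the $2n$ numbers $\pm r_j$. The sweep in Section 5 of Hössjer (1995), applied to these $2n$ lines, passes $O(n^2)$ adjacent transpositions. At each of them, the two coefficients of the current affine piece of $D$ are updated in constant time. This gives the exact estimate in $O(n^2\log n)$ arithmetic operations. Under the assumptions of Theorem 1, the exponent 2 is optimal when $\kappa=1$.

## 6. Polynomial scores and regression with intercept

We now speed up the evaluations in two cases that Theorem 1 excludes. For $X$-bounded data there are only boundedly many design vectors. Sort the responses belonging to each of them, and store their partial sums. Binary search then gives $|r|_{(h)}$, $\sum_i|r_i|$ and $V$ in $\tilde O(1)$ time at any $\boldsymbol\theta$. It remains to evaluate either $C$ or $D$.

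### 6.1. Polynomial scores

**Theorem 3.** *Suppose that $a(i)$, $i\le h$, is a polynomial in $i$ of fixed degree $d$. Then an exact estimate for $X$-bounded data can be computed in $\tilde O(n^{d+1}+(n-h)^p)$ time.*

**Proof.** Write $a(i)=\sum_{l=0}^d\alpha_l\binom{i-1}l$, and put $t=|r|_{(h)}$. Exactly $\binom{i-1}l$ sets of $l+1$ observations have $i$ as their highest rank. Hence

$$D=t\sum_{i=1}^ha(i)-\sum_{l=0}^d\alpha_l\sum_{|I|=l+1}\Big(t-\max_{i\in I}|r_i|\Big)_+ .$$

List each set $I$ in the order of its indices, and group the sets by their sequences of design vectors. Within a group, split the sum according to which of the $2(l+1)$ numbers $\pm r_i$ first attains the maximum.

This condition, and the condition that the maximum is below $t$, compare the quantities $\pm y_i\pm y_j$ and $\pm y_i$ with thresholds that are common to the group. The summand is $\pm y_i$ plus a term common to the group. Each part is therefore an orthogonal range sum over $O(n^{d+1})$ points in bounded dimension. Range trees answer such queries in $\tilde O(1)$ time after $\tilde O(n^{d+1})$ preprocessing (Bentley, 1980). □

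For example, let half of the data be trimmed and let $p\ge2$. The Wilcoxon scores then allow the exponent $p$, whereas under SETH the normal scores require $p+1$.

### 6.2. Regression with intercept

We use the following result. There is a constant $c\in(0,1)$ and a randomized algorithm with running time $O(n^{2-c})$ for this problem: given three sets of at most $n$ integers, of absolute value at most $n^8$, count for every member of the third set its representations as a sum of members of the first two. Chan, Vassilevska Williams and Xu (2023) proved that such an algorithm exists if 3SUM on polynomially bounded integers can be solved with an exponent below 2. A recent preprint of Alman and Vassilevska Williams (2026) gives such a 3SUM algorithm. Only this subsection depends on these two papers. By repetition, we may assume that all calls below succeed.

**Proposition 6.** *Let $\mathbf u_i$, $\mathbf u_j'$ and $\boldsymbol\tau$ range over three lists of at most $n$ vectors in $\mathbb Z^3$, with coordinates of sizes $O(n^5)$, $O(n)$ and $O(n)$. Let $w_i$ and $w'_j$ be integer weights with $\log^{O(1)}n$ bits. Then all the sums*

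$$\sum_{i,j}w_iw'_j\,1\{\mathbf u_i+\mathbf u'_j>\boldsymbol\tau\text{ in every coordinate}\}$$

*can be computed by a randomized algorithm in $\tilde O(n^{2-c})$ time.*

**Proof.** We replace inequalities by equations in a standard way (Vassilevska Williams and Williams, 2013; Gokaj and Künnemann, 2025). After a translation, all entries are nonnegative. In one coordinate, put

$$E_l=\lfloor\tau/2^l\rfloor-\lfloor u/2^l\rfloor-\lfloor u'/2^l\rfloor.$$

Then $E_l=2E_{l+1}+\tau[l]-u[l]-u'[l]$, where $[l]$ denotes binary digit $l$. For large $l$ we have $E_l=0$. Moreover, $E_{l+1}<0$ implies $E_l<0$, and $E_{l+1}>0$ implies $E_l\ge0$. Hence $u+u'>\tau$ if and only if there is an $l$, necessarily unique, with $E_{l+1}=0$ and $u[l]+u'[l]>\tau[l]$.

Fix $l$ and these three bits in each coordinate. What remains is a vector equation, which can be packed into one equation between integers of size $O(n^7)$. Merge equal entries by adding their weights, and split the weights by sign and binary digit. This leaves $\log^{O(1)}n$ instances of the counting problem above. □

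**Theorem 4.** *Let the data be $X$-bounded, with $x_{i1}=1$ for all $i$. Suppose that $a(i)=P(i)$ for $i\le h$, where the given polynomial $P$ has degree $O(\log n)$ and integer coefficients with $\log^{O(1)}n$ bits. Then a randomized algorithm computes an exact estimate, with probability at least $2/3$, in $\tilde O(n^{p+1-c/p})$ time. For the normal scores with $h/n\to\gamma\in(0,1)$, a $b$-accurate vector can be computed in the same time, for every fixed $b$.*

**Proof.** Let $r_{(1)}\le\dots\le r_{(n)}$ be the ordered signed residuals, with ties broken by index, and put $\bar a(0)=0$. We use the identity

$$C=\sum_{i\le j}\big(\bar a(j-i+1)-\bar a(j-i)\big)\max(-r_{(i)},r_{(j)}), \tag{6.1}$$

which corresponds to the description of signed rank statistics by Walsh averages in Bauer (1972). By continuity, it is enough to check it for distinct absolute residuals. The $l$ smallest of them occupy consecutive positions in the signed order, with $|r|_{(l)}$ at one end. The pairs in which $|r|_{(l)}$ is the maximum thus have $j-i=0,\dots,l-1$, and their coefficients sum to $\bar a(l)$.

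The terms of (6.1) with $i=j$ give $a(1)\sum|r_i|$. The coefficient is $P(j-i+1)-P(j-i)$ for $0<j-i<h$, and zero for $j-i\ge h$. We must evaluate this sum at the $O(n^p)$ points of one round of the algorithm in Section 5.

Put $\delta=c/p$ and $s=\lceil n^{1-\delta}\rceil$. For each pair of distinct design vectors $\mathbf x,\mathbf x'$, sort the differences $y_i-y_j$ with $\mathbf x_i=\mathbf x$ and $\mathbf x_j=\mathbf x'$, and mark every $s$th difference. This takes $\tilde O(n^2)$ time if $p\ge2$, and there is nothing to do if $p=1$. Setting $(\mathbf x-\mathbf x')^T\boldsymbol\theta$ equal to the marked values gives $O(n^{1+\delta})$ hyperplanes. None of these equations involves the intercept, so the arrangement has only $O(n^{(1+\delta)(p-1)})$ faces of all dimensions. By binary search and sorting, divide the evaluation points into $O(n^{(1+\delta)(p-1)})$ batches, each consisting of at most $n$ points from one relatively open face.

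On such a face, the sign of $r_i-r_j$ is constant except for $O(s)$ pairs, which can be read from the sorted lists. Call the observations in these pairs *unstable*, and the others *stable*. Every stable observation has a fixed position in the signed order throughout the batch.

Consider first the terms with two stable observations, in positions $i<j$, with responses $y,y'$ and given design vectors $\mathbf x,\mathbf x'$. We have

$$\max(-r_{(i)},r_{(j)})=-r_{(i)}+(r_{(i)}+r_{(j)})\,1\{y+y'>\lfloor(\mathbf x+\mathbf x')^T\boldsymbol\theta\rfloor\}.$$

The threshold may be truncated to size $O(n^5)$. The other two conditions on the pair are $j-i>0$ and $i-j>-h$. Expanding the coefficient into monomials in $i$ and $j$ gives $\log^{O(1)}n$ sums of the kind in Proposition 6. These terms therefore cost $\tilde O(n^{2-c})$ for the whole batch.

Among observations with a common design vector, position and residual both increase with $y$. Hence the sum of the terms that pair a given unstable observation with stable ones is found in $\tilde O(1)$ time, by binary search and partial sums of $j^l$ and $j^ly'$. These partial sums are prepared once for each batch. The pairs of unstable observations are treated in the same way, with their positions and partial sums recomputed at each evaluation point. This costs $\tilde O(s)$ per point.

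One round thus takes time

$$\tilde O\big(n^{(1+\delta)(p-1)+2-c}+n^{p+1-\delta}\big)=\tilde O\big(n^{p+1-c/p}\big).$$

Finally, the function (1.3) satisfies $\varphi'=\sqrt{\pi/2}\,\exp(\varphi^2/2)$ and $\varphi(0)=0$. Its Maclaurin coefficients are therefore nonnegative and can be computed recursively. Since $\varphi$ is analytic on $[0,1)$, Pringsheim's theorem shows that the series converges on $(-1,1)$. Truncate it after $O(\log n)$ terms and round the coefficients. Because $\gamma<1$, this gives nonnegative, nondecreasing polynomial scores within $n^{-b-2}$ of the normal scores for $i\le h$. The last assertion now follows from Section 2.1. □

The saving $c/p$ does not depend on $X$ or $b$. The conclusion of Theorem 1 is therefore false if the model is required to contain an intercept.

## 7. Concluding remarks

The cost in Theorem 1 comes from combining trimming with nonpolynomial scores. Without trimming, (1.2) is convex, and the method of Section 5 takes $\tilde O(n)$ time on $X$-bounded data. With trimming but with sign scores, Theorem 3 gives $\tilde O(n+(n-h)^p)$. For the normal scores, under SETH, this sum becomes a product.

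For $p=1$ the theorem also separates the R-estimate from the LTS-estimate. The subsample used by LTS changes only at the vertices of one level in the arrangement of the $2n$ lines $\pm r_i$. For data in general position, this level has $O(n^{4/3})$ vertices (Dey, 1998) and can be traced with polylogarithmic work per vertex (Edelsbrunner and Welzl, 1986). Recursive least squares updates then give the LTS-estimate in $\tilde O(n^{4/3})$ operations. Under SETH, no such shortcut exists for the normal scores.

The repeated observations in our construction are not essential. The gap $G$ is inverse polynomial, so the reduction survives a sufficiently small polynomial perturbation of the responses. High accuracy is used in an essential way, however. The constants $b$ and $X$ grow as $\varepsilon$ decreases, and Theorem 1 says nothing about coarse approximations or typical data.

Two questions remain open. First, the proof uses the nonpolynomial character of $\varphi$ only through $\varphi^{(m-1)}\not\equiv0$. It thus applies also to polynomial scores whose degree is large in terms of $\varepsilon$, $p$ and $\kappa$, but we do not know the optimal exponent for a fixed degree $d\ge p$. Second, we do not know the optimal exponent for the normal scores in the model with intercept.
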